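# Human Foresight Makes the Optimal Level of Agency Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision support system can improve a human's sequential decisions by allowing only the actions that an AI agent scores within $\varepsilon$ of its favorite. To learn the best level of agency $\varepsilon$, the existing method adds noise to the scores and models the human by a policy that does not depend on $\varepsilon$. What if the human is told $\varepsilon$ and plans around the action sets to come? We show that the noise is then unnecessary. For a Boltzmann-rational planner with unknown utilities, in an unknown environment with horizon $H$ and any number of hidden states, $\widetilde\Theta(H^2/\delta^3+H^3/\delta^2)$ episodes are necessary and sufficient to find a $\delta$-optimal level. For small $\delta$, we determine this number up to a constant factor. In contrast, a human who does not anticipate the action sets forces exponentially many episodes. Between these extremes, if the human discounts the future by $\lambda$, polynomially many episodes suffice if and only if $1-\lambda=O(\log H/H)$.

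## 1 Introduction

Straitouri et al. (2025) recently showed that a human confined to a set of actions preselected by an AI agent can outperform both the unaided human and the agent. One parameter $\varepsilon$ controls the size of these action sets, and it must be learned from experiments with people. To this end, they perturb the agent's scores with noise of scale $\sigma$. This makes the payoff Lipschitz in $\varepsilon$, with a constant proportional to $1/\sigma$, so a Lipschitz bandit algorithm applies.

Their guarantee is vacuous at $\sigma=0$. It also requires the human to respond to a given state and action set in the same way at every level. However, a person who knows the system may steer toward states where she will be allowed to do what she likes. Widening one action set then changes her behavior at earlier steps, which seems likely to make learning harder. In this work, we show that it makes learning exponentially easier.

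**Our contributions.** We first prove that a planner's behavior can change only a bounded number of times as $\varepsilon$ grows, and that each change can be detected from the actions she takes. This yields an algorithm that needs no noise, no model of the environment and no estimate of her utilities. We then identify how much foresight polynomial learning requires. Finally, under full foresight, we show that our algorithm is minimax optimal up to logarithmic factors. For $\delta\le H^{-2}$ it is optimal up to a constant, and the number of episodes is

$$\Theta\big(H^2\min\{H,\log(1/\delta)\}/\delta^3\big).$$

**Further related work.** Our results relate to decision support, learning from strategic agents, and sampling from nested sets.

In decision support, Straitouri and Gomez-Rodriguez (2024) exploit nested prediction sets to speed up learning in one-shot tasks. In sequential tasks, our exponential lower bound shows that nestedness alone is not enough.

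In learning from strategic agents, the closest work is by Chen et al. (2023), whose follower has the same behavioral model as our human. Zhang (2026) obtains minimax regret for a myopic follower. Both allow general leader policies, but they require observed states and a linear or otherwise restricted model class. Without such structure, policy search can take exponentially many episodes (Jia et al., 2023). In our setting, the human's own planning supplies the structure.

In sampling, our descent through the levels resembles nested sampling (Skilling, 2006), where each distribution is a conditional of the previous one. That property fails in stochastic environments. We replace it using the known identity between soft suboptimality and relative entropy (see, e.g., Mei et al., 2020) and a weak-type inequality in the manner of Burkholder (1966). We prove the versions we need.

## 2 Sequential Decision Making with Anticipated Action Sets

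An episode has $H$ steps and at most $m\ge2$ actions. At step $t$, the human sees a state $Z_t$, and the system sees a possibly lossy representation $S_t=f_S(Z_t)$. The state space is finite but arbitrarily large. States include the time and may include the whole history, so transitions are Markov without loss of generality. They may also include the identity of a randomly drawn participant.

Let $\tilde q(s,a)\in[0,1]$ be the AI agent's min-max normalized valuation. For $s=f_S(z)$, define the *gap* of an action and the action set by

$$g(z,a)=\max_{a'}\tilde q(s,a')-\tilde q(s,a),\qquad \mathcal C_\varepsilon(z)=\{a:g(z,a)\le\varepsilon\}.$$

This is the decision support policy of Straitouri et al. (2025) with $\sigma=0$.

The human has an unknown utility $u(z,a)\in[0,\beta]$, which may be unrelated to the task's rewards, and a discount factor $\lambda\in[0,1]$, which we call her *foresight*. She knows $\varepsilon$ and the dynamics, and she follows the standard dynamic logit model (Rust, 1987; Ziebart et al., 2010):

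$$
\begin{aligned}
Q_\varepsilon(z,a)&=u(z,a)+\lambda\,\mathbb E[V_\varepsilon(Z_{t+1})\mid z,a],\\
V_\varepsilon(z)&=\log\sum_{a\in\mathcal C_\varepsilon(z)}e^{Q_\varepsilon(z,a)},\\
\pi_\varepsilon(a\mid z)&=e^{Q_\varepsilon(z,a)-V_\varepsilon(z)}\quad\text{for }a\in\mathcal C_\varepsilon(z),
\end{aligned}\tag{1}
$$

with $V_\varepsilon=0$ after step $H$. All values lie in $[0,D]$, where $D=H(\beta+\log m)$.

Let $P_\varepsilon$ be the resulting distribution over trajectories. The system observes the representations, actions and rewards. The payoff $Y\in[0,1]$ is the rescaled, possibly discounted, total reward, and $p(\varepsilon)=\mathbb E_\varepsilon[Y]$. A level is *$\delta$-optimal* if its expected payoff is within $\delta$ of $\max_\varepsilon p(\varepsilon)$.

We write $n^*$ for the least number of episodes with which some adaptive algorithm finds a $\delta$-optimal level with probability at least $2/3$ on every instance. The algorithm knows only $\tilde q,H,m,\beta,\lambda$ and $\delta$.

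One cannot reduce this problem to the noisy one, because noise can destroy the optimum. Suppose two successive steps each offer one tempting action, with gaps $1/2$ and $1/2+\tau$, and $Y=1$ exactly when the human takes only the first. Level $1/2$ earns $e^\beta/(1+e^\beta)$. With noise, the two actions are taken independently with almost equal probabilities, so every level earns at most $1/4+O(\tau/\sigma)$.

## 3 A Sweeping Algorithm to Identify Optimal Action Sets

Our algorithm relies on one observable statistic, the *exercised agency*

$$M=\max_{t\le H}g(Z_t,A_t).$$

This is the lowest level at which the observed trajectory would have been allowed. We first show that removing agency that is rarely exercised has little effect. All proofs are in Appendix A.

**Proposition 1.** *Let $\varepsilon\le\varepsilon'$ and $x=(1+D)\,P_{\varepsilon'}(M>\varepsilon)$. Then $\mathrm{TV}(P_\varepsilon,P_{\varepsilon'})\le Hx$. If $\lambda=1$ and $x\le1$, then also*

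$$\mathrm{TV}(P_\varepsilon,P_{\varepsilon'})\le x\log(e/x).$$

The factor $D$ is the cost of foresight: an option that is rarely reached, but valuable when reached, can still alter earlier choices. The next proposition gives the benefit of foresight. A planner who uses newly granted agency must gain value from it, and her value is bounded.

**Proposition 2.** *Let $\kappa=\min\{\lambda^{-(H-1)},Hm^{H-1}\}$. For any levels $\varepsilon_1\ge\varepsilon_2\ge\cdots$,*

$$\sum_j P_{\varepsilon_j}(M>\varepsilon_{j+1})\le\kappa D.$$

In particular, $\kappa=1$ under full foresight. The two propositions suggest starting from full agency and repeatedly moving just below a high quantile of $M$. Let $\mathcal G$ be the finite set of all gaps. Let $\ell=\min\{H,\log(e/\delta)\}$ if $\lambda=1$ and $\ell=H$ otherwise, and set

$$\eta=\frac{\delta}{10\ell(1+D)},\qquad K=\Big\lfloor\frac{4\kappa D}{\eta}\Big\rfloor+1.$$

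> **Algorithm 1: Agency Sweep**
>
> 1. Set $\varepsilon_1=1$ and $n_0=\lceil12\log(12K)/\eta\rceil$.
> 2. For $j=1,\dots,K$:
>    - Announce $\varepsilon_j$ and run $n_0$ episodes.
>    - Let $c_j$ be the $\lceil\eta n_0/2\rceil$-th largest observed value of $M$.
>    - If $c_j=0$, leave the loop. Otherwise set $\varepsilon_{j+1}=\max\{c\in\mathcal G:c<c_j\}$.
> 3. Run median elimination on the deployed levels, with accuracy $\delta/2$ and failure probability $1/6$, and return its output.

Median elimination (Even-Dar et al., 2006) finds a $\delta/2$-optimal arm among $K$ arms with payoffs in $[0,1]$, with probability at least $5/6$, using $O(K/\delta^2)$ pulls.

**Proposition 3.** *For $\delta\in(0,1/2]$, Algorithm 1 returns a $\delta$-optimal level with probability at least $2/3$. The number of episodes it uses is*

$$O\Big(\frac{\kappa D^2\ell}{\delta^3}+\frac{\kappa D^3\ell^2\log K}{\delta^2}\Big).$$

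The bound depends neither on the number of states nor on the spacing of the gaps.

Polynomial learnability is not specific to logit choice. Consider a planner with perturbed utility (cf. Fudenberg et al., 2015), who plays the maximizer in

$$V_\varepsilon(z)=\max_{\pi\in\Delta(\mathcal C_\varepsilon(z))}\Big\{\phi_z(\pi)+\sum_a\pi(a)\,\mathbb E[V_\varepsilon(Z_{t+1})\mid z,a]\Big\}.$$

Eq. 1 with $\lambda=1$ is the case where $\phi_z$ is expected utility plus entropy.

**Proposition 4.** *Suppose each unknown $\phi_z$ takes values in $[0,B]$, is $\nu$-strongly concave in the $\ell_1$ norm, and satisfies $|\phi_z(\pi)-\phi_z(\pi')|\le B\sqrt{\mathrm{TV}(\pi,\pi')}$. With suitable $\eta$ and $K$, Algorithm 1 returns a $\delta$-optimal level with probability at least $2/3$ after $\mathrm{poly}(H,B,1/\nu,1/\delta)$ episodes.*

## 4 Evaluation via Minimax Lower Bounds

In this section, we return to Eq. 1 and show that (i) foresight is necessary and (ii) Algorithm 1 makes essentially optimal use of it. We fix $m\ge4$ and $\beta\ge1$, and constants may depend on them.

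**Theorem 5.** *Fix $\delta\in(0,1/2]$. Then $n^*=O(H^7m^{2(1-\lambda)H})$. Whenever $(1-\lambda)H\ge560$,*

$$n^*\ge\tfrac14\,2^{(1-\lambda)H/40}.$$

*Hence $n^*$ is polynomial in $H$ if and only if $1-\lambda=O(\log H/H)$. The lower bound for $\lambda=0$ also holds for a human with any foresight who plans as if unrestricted, that is, who chooses from $\mathcal C_\varepsilon(z)$ with probabilities proportional to $e^{Q_1(z,a)}$.*

The last statement shows that planning alone is not enough. The human must anticipate the action sets themselves.

**Theorem 6.** *Let $\lambda=1$, $H\ge300$, $\delta\le1/256$ and $\ell=\min\{H,\log(e/\delta)\}$. There are constants $c,C>0$ such that*

$$c\Big(\frac{H^2\ell}{\delta^3}+\frac{H^3}{\delta^2}\Big)\le n^*\le C\Big(\frac{H^2\ell}{\delta^3}+\frac{H^3\ell^2\log(H/\delta)}{\delta^2}\Big).$$

*In particular, $n^*=\Theta(H^2\ell/\delta^3)$ for $\delta\le H^{-2}$.*

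The first term is the cost of comparing the candidate levels, and the second is the cost of discovering them. The factor $\ell$ in the lower bound shows that the logarithm in Proposition 1 cannot be removed.

## 5 Discussion and Limitations

**Methodology.** We assume that the human knows the dynamics and plans for the current episode only. Humans who misjudge the dynamics, or who try to influence future levels, are not covered. We have not determined the optimal dependence on $\beta$ and $m$, nor the logarithmic factors in the second term of Theorem 6.

**Evaluation.** Our lower bounds are worst-case statements, and natural tasks may be much easier. Whether people plan around an announced level is an empirical question that we have not tested.

**Broader impact.** Disclosing how a system restricts its users can make that system easier to tune. Moreover, the sweep never uses rewards, and its levels approximate every $P_\varepsilon$ in total variation. The same candidates can therefore be reused for safety or fairness objectives.

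## 6 Conclusions

Noise-free action sets can be optimized with polynomially many episodes exactly when the human's planning horizon $1/(1-\lambda)$ is $\Omega(H/\log H)$. Under full foresight, a sweep guided by the agency she actually exercises is minimax optimal up to logarithmic factors, and up to a constant at high accuracy.

## A Proofs

### A.1 Proof of Proposition 1

Unprimed and primed symbols refer to $\varepsilon$ and $\varepsilon'$, respectively. Define

$$U=V'-V,\qquad \bar U(z,a)=\lambda\,\mathbb E[U(Z_{t+1})\mid z,a],\qquad h(z)=1-\pi'(\mathcal C(z)\mid z).$$

Backward induction gives $0\le U\le D$. By Eq. 1, for $a\in\mathcal C(z)$,

$$\log\frac{\pi(a\mid z)}{\pi'(a\mid z)}=U(z)-\bar U(z,a).\tag{2}$$

Hence $\pi'\ge e^{-U}\pi$, and so

$$h(z)\le \mathrm{TV}\big(\pi(\cdot\mid z),\pi'(\cdot\mid z)\big)\le U(z).\tag{3}$$

**Bounding the gain in value.** Eq. 2 gives $e^{-U}=\sum_{a\in\mathcal C}\pi'(a)e^{-\bar U(a)}$. Apply Jensen's inequality with weights $\pi'(a)/(1-h)$, and use $-(1-h)\log(1-h)\le h$. This yields $(1-h)U\le h+\sum_{a\in\mathcal C}\pi'(a)\bar U(a)$, and therefore

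$$U(z)\le(1+D)h(z)+\sum_{a\in\mathcal C(z)}\pi'(a\mid z)\bar U(z,a).$$

Let $\theta(z)$ be the probability that $\pi'$, started at $z$, ever takes an action with gap above $\varepsilon$. It satisfies

$$\theta(z)=h(z)+\sum_{a\in\mathcal C(z)}\pi'(a\mid z)\,\mathbb E[\theta(Z_{t+1})\mid z,a].$$

By backward induction, $U\le(1+D)\theta$. Since $\mathbb E'[\theta(Z_t)]\le P'(M>\varepsilon)$, we obtain $\mathbb E'[U(Z_t)]\le x$ for every $t$.

Coupling the two trajectories until their first disagreement and using Eq. 3 gives $\mathrm{TV}(P,P')\le\sum_t\mathbb E'[U(Z_t)]\le Hx$.

**The logarithmic bound.** Let $\lambda=1$, and work under $P$. Put

$$L_t=\sum_{i\le t}\big(U(Z_i)-\bar U(Z_i,A_i)\big),$$

so that $L_H=\log(P/P')$ by Eq. 2. For $v\ge0$ and real $w$, let $\Phi(v,w)=1$ if $w\le v$, and $\Phi(v,w)=v/w$ otherwise. Fix $y>0$. We claim that $\Phi(U(Z_t),y-L_{t-1})$ is a supermartingale. We check the action and the transition separately.

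The action moves the pair from $(v,w)$ to $(\bar v,w-v+\bar v)$, where $\bar v=\bar U(Z_t,A_t)\ge0$. By Eq. 2, $v-\mathbb E[\bar v]$ is a relative entropy, so $\mathbb E[\bar v]\le v$. If $w\le v$, then $\Phi$ is already maximal. Otherwise the new value is $\bar v/(w-v+\bar v)$. This is increasing and concave in $\bar v$, so its mean is at most $v/w$.

The transition keeps the second argument fixed and replaces $\bar v$ by $U(Z_{t+1})$, which has mean $\bar v$. Since $\Phi$ is concave in its first argument, the claim follows.

The final value of the supermartingale is $\mathbf 1\{L_H\ge y\}$. Thus $P(L_H\ge y)\le\mathbb E[U(Z_1)]/y\le x/y$, and

$$\mathrm{TV}(P,P')=\mathbb E[(1-e^{-L_H})_+]\le\int_0^1\min\{1,x/y\}\,dy=x\log(e/x).\qquad\blacksquare$$

### A.2 Proof of Proposition 2

Keep the notation above and let $\theta=P'(M>\varepsilon)$. Since $P(M\le\varepsilon)=1$, data processing gives $\mathrm{KL}(P\|P')\ge-\log(1-\theta)\ge\theta$.

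By Eq. 2, $\mathrm{KL}(P\|P')=\sum_tk_t$, where $k_t=\mathbb E[U(Z_t)]-\lambda\mathbb E[U(Z_{t+1})]\ge0$. The sum $\sum_t\lambda^{t-1}k_t$ telescopes to $\mathbb E[U(Z_1)]$. Hence, for $\lambda>0$,

$$\theta\le\lambda^{-(H-1)}\,\mathbb E[V'(Z_1)-V(Z_1)].$$

Next, let $\mathbb E^\circ$ refer to the policy that picks uniformly among all actions. Eq. 3 gives

$$\theta\le\sum_t\mathbb E'[h(Z_t)]\le m^{H-1}\sum_t\mathbb E^\circ[V'(Z_t)-V(Z_t)].$$

In both final bounds, the distribution of the state does not depend on the levels. Both therefore telescope over consecutive levels, to at most $\lambda^{-(H-1)}D$ and $Hm^{H-1}D$, respectively. ∎

### A.3 Proof of Proposition 3

Call round $j$ *clean* if

$$P_{\varepsilon_j}(M>c_j)\le\eta\qquad\text{and}\qquad P_{\varepsilon_j}(M\ge c_j)\ge\eta/4.$$

Condition on the earlier rounds. If the first inequality fails, fewer than $\eta n_0/2$ samples fell in the smallest upper tail of $M$ with probability above $\eta$. If the second fails, at least $\eta n_0/2$ samples fell in the largest upper tail with probability below $\eta/4$. By Chernoff bounds, each event has probability at most $e^{-\eta n_0/12}\le1/(12K)$. So all rounds are clean with probability at least $5/6$. Assume that they are.

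Every round with $c_j>0$ has $P_{\varepsilon_j}(M>\varepsilon_{j+1})\ge\eta/4$. By Proposition 2, there are fewer than $K$ such rounds. The loop therefore ends with $c_j=0$, and the intervals $[c_j,\varepsilon_j]$ cover $\mathcal G$.

Every level induces the same action sets as some $\varepsilon\in\mathcal G$. If $\varepsilon\in[c_j,\varepsilon_j]$, Proposition 1 applies with $x\le\delta/(10\ell)$ and gives $\mathrm{TV}(P_\varepsilon,P_{\varepsilon_j})\le\delta/2$. When $\ell=\log(e/\delta)$, this uses $\log(10\ell)\le4\ell$.

Thus some deployed level is $\delta/2$-optimal, and median elimination loses at most another $\delta/2$ with probability at least $5/6$. The total number of episodes is at most $Kn_0+O(K/\delta^2)$, which is the stated bound. ∎

### A.4 Proof of Proposition 4

Use the notation of A.1 with $\lambda=1$ and $D=HB$, and let $\theta=P'(M>\varepsilon)$. Since $\pi$ is feasible at level $\varepsilon'$, strong concavity gives

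$$U\ge\sum_a\pi(a)\bar U(a)+2\nu\,\mathrm{TV}(\pi,\pi')^2$$

at every state. Unrolling under $P$, and then using coupling and Cauchy–Schwarz, we get

$$\mathbb E[U(Z_1)]\ge\frac{2\nu}{H}\mathrm{TV}(P,P')^2\ge\frac{2\nu}{H}\theta^2.\tag{4}$$

Conversely, moving the forbidden mass $h$ of $\pi'$ to an allowed action gives a feasible distribution at level $\varepsilon$. Hence $U\le B\sqrt h+Dh+\sum_{a\in\mathcal C}\pi'(a)\bar U(a)$. Unrolling under $P'$ and using Cauchy–Schwarz gives

$$\mathbb E[U(Z_1)]\le B\sqrt{H\theta}+D\theta\le2D\sqrt\theta.$$

Together with Eq. 4, this yields $\mathrm{TV}(P,P')^2\le HD\sqrt\theta/\nu$, which replaces Proposition 1. By Eq. 4, the values $\theta^2$ sum to at most $HD/(2\nu)$ along any chain of levels, which replaces Proposition 2. The argument of A.3 now applies with

$$\eta=\min\Big\{\frac12,\Big(\frac{\nu\delta^2}{4HD}\Big)^2\Big\},\qquad K=\Big\lfloor\frac{8HD}{\nu\eta^2}\Big\rfloor+1.\qquad\blacksquare$$

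### A.5 Proof of Theorem 5

We have $\kappa\le Hm^{2(1-\lambda)H}$. For $\lambda\ge1/2$ this follows from $1/\lambda\le e^{2(1-\lambda)}$, and otherwise from $\kappa\le Hm^{H-1}$. Since $\log K=O(H)$, Proposition 3 gives the upper bound.

**Conventions for all lower bounds.** Every step is a *gate* with some gap $c<1$. It offers *stay*, with gap $0$, and *pass*, with gap $c$. It is *open* if $c\le\varepsilon$. An *idle* step has $c=0$ and two equivalent actions. The representation is $(t,c)$, and the only nonzero reward is $Y$, at the end.

To respect min-max normalization, each of the two actions also has an exact copy with gap $1$. At level $1$, the copies add the same constant to all values at a given time. Level $1$ is thus equivalent to a level just below $1$, and we consider only levels in $[0,1)$.

**Construction.** Let $w=\lceil3/(1-\lambda)\rceil$ and $R=\lfloor H/(2w)\rfloor$. Then $R\ge\lfloor(1-\lambda)H/8\rfloor\ge70$. Place gates at times $w,2w,\dots,2Rw$, with utility $1$ for passing. All other steps are idle, and all other utilities are $0$.

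Going backward one step multiplies the spread of $V_\varepsilon$ across states by at most $\lambda$, and a non-idle gate adds at most $\log(1+e)$. Since $\lambda^w\le e^{-3}$, the two discounted continuation values at a gate differ by at most $\log(1+e)/(e^3-1)<0.07$. An open gate is therefore passed with probability above $0.7$, whatever the history. The same holds for a human who plans as if unrestricted, since her two continuation values are equal.

The environment uses the gates to run the backtracking search of Feige et al. (1994) on the infinite tree of dyadic intervals, starting at $[0,1)$. At node $[a,b)$ it presents two gates, with gaps $b$ and $(a+b)/2$. If $b=1$, the first has gap $0$ instead and is treated as not passed. If the first gate is passed, the search moves to the parent. Otherwise it moves to the right child if the second gate is passed, and to the left child if not.

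Throughout, $a\le\varepsilon$. So, with conditional probability at least $0.7$, each move is *correct*: it goes to the parent if $\varepsilon\ge b$, and to the child containing $\varepsilon$ otherwise.

Consider the deepest ancestor of the current node, possibly itself, that contains $\varepsilon$. Let $\Psi$ be its depth minus its distance from the current node. Correct moves increase $\Psi$ by one, and other moves decrease it by one. By Hoeffding's inequality, after $R$ moves $\Psi\ge R/5$ with probability at least $1-e^{-R/50}>3/4$. In that case the final node has an ancestor $J$ at depth $d=\lfloor R/5\rfloor$, and $J$ contains $\varepsilon$.

**Counting.** For each interval $I$ of depth $d$, consider the instance with $Y=\mathbf 1\{J=I\}$. There, $p>3/4$ on $I$ and $p<1/4$ elsewhere, so a successful output must lie in $I$.

Run any $n$-episode algorithm on the instance with $Y\equiv0$. At most $n+1$ intervals appear as $J$ or contain its output. For every other $I$, its run on instance $I$ with the same randomness is identical, and fails. Hence $n+1\ge\frac23 2^d\ge\frac13 2^{(1-\lambda)H/40}$, which implies the claim. ∎

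### A.6 Proof of Theorem 6

The upper bound is Proposition 3 with $\kappa=1$. For $\delta\le H^{-2}$, its second term is at most a constant times its first. We prove the two lower bounds with two families of instances that share one design.

**Common design.** Let $N=\lfloor H/5\rfloor\ge60$. An episode consists of a *prelude* of $N$ gates with gap $0$, then $N$ *blocks* of three gates, then $N$ idle *payout* steps, and finally idle padding. Each payout step has utility $1/2+F/N$, where $F$ is the total *bonus* earned earlier. We will always have $|F|\le N/2$. All other utilities are zero, and unspecified steps are idle.

The initial state contains a fair sign $\omega$. It also contains $N$ fair bits that determine which action means *climb* and which means *quit* at each step of the prelude. The system sees none of these. To the system, the prelude actions are therefore fair coins, independent of all other observations. Every other random draw becomes known to the human only when she reaches the step concerned.

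At a gate of *strength* $B\in[0,N/2]$, a fair sign, hidden from the system, is drawn on arrival. Passing earns the bonus $\pm B$ accordingly. Suppose nothing later depends on this choice. Then a closed gate adds $0$ to the human's value. An open gate is passed with probability $1/2$ and adds

$$\tfrac12\log(1+e^B)+\tfrac12\log(1+e^{-B})=\log(2\cosh(B/2)).$$

We call this number the gate's *worth*. It can take any value in $[\log2,N/4]$ with no visible difference at the gate. Strengths are $0$ unless stated otherwise.

Each family has a null instance, in which $Y$ is an independent fair bit, and alternatives indexed by disjoint *windows* $[c_+,c_-)$. In each alternative, $p\ge1/2+2\delta$ inside the window and $p=1/2$ outside. A successful algorithm must therefore output a level in the window.

#### First family: $n^*=\Omega(H^2\ell/\delta^3)$

Let $k=\min\{N,\lfloor\log_{16}(1/\delta)\rfloor\}$, so that $k\ge2$ and $k=\Omega(\ell)$. We choose the probabilities $\xi,\alpha,d_0,d_1$ below. Put $G=\lfloor1/(2\xi)\rfloor$, and take gaps $c_{ij}\in(0,1)$, for $i\le N$ and $j\le G$, increasing in lexicographic order.

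In the null instance, the first gate of block $i$ has gap $c_{ij}$ with probability $\xi$ for each $j$, and is idle otherwise. Blocks are independent. Alternative $(i,j)$, for $j<G$, has $c_+=c_{ij}$ and $c_-=c_{i,j+1}$. It differs from the null in three ways.

1. *Prelude.* With probability $\alpha$, the human starts on rung $1$ of a ladder. On rung $r<k$, quitting ends the ladder. Climbing leads with equal probabilities to rung $r+1$ or to a *fall*, which also ends it. On rung $k$, the ladder ends with outcome $o=1$ if she climbs and $o=0$ if she quits.
2. *Payoff.* Let $f=1$ after a fall and $f=0$ after quitting below rung $k$. In all other cases, $f$ is a fresh fair bit. Set $Y=f$ if $\omega=+$, and $Y=1-f$ otherwise.
3. *Block $i$.* Each *ordinary* gap $c_{ij'}\notin\{c_+,c_-\}$ still appears with probability $\xi$. Only after an outcome $o$, a *special* gate with gap $c_\omega$ appears, with probability $d_o$. Its worth is $b_o/d_o$, where $b_1=1$ and $b_0=1/4$. With the remaining probability the gate is idle and carries the bonus $-\log2$, which cancels its value.

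The human's value after the prelude depends on the ladder only through the term $b_o\mathbf 1\{c_\omega\le\varepsilon\}$. If the special gate is closed, she therefore climbs each rung with probability $1/2$.

If it is open, her extra value $w_r$ on rung $r$ satisfies

$$w_k=\log\frac{e+e^{1/4}}2\in[0.69,0.70],\qquad w_r=\log\frac{1+e^{w_{r+1}/2}}2\in\Big[\frac{w_{r+1}}4,\ 0.28\,w_{r+1}\Big].$$

The last inclusion follows from $w_r=w_{r+1}/4+\log\cosh(w_{r+1}/4)$. Her climbing probability $s_r$ on rung $r<k$ satisfies

$$2s_r=e^{w_{r+1}/2-w_r},\qquad s_r-\tfrac12=\tfrac12\tanh(w_{r+1}/4)\ge w_{r+1}/9.$$

None of these quantities depends on $\xi,\alpha,d_0$ or $d_1$.

*Hiding the special gate.* Opening it multiplies the probability of outcome $o$ by

$$\Lambda_o=e^{b_o-w_k}\prod_{r<k}2s_r.$$

The product lies in $[1,e^{1/4}]$, so $\Lambda_1\in[1.34,1.76]$ and $\Lambda_0\in[0.63,0.83]$. Set

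$$d_1=\frac4N,\qquad d_0=\frac{\Lambda_1-1}{1-\Lambda_0}\,d_1\in\Big[\frac2N,\frac{20}N\Big].$$

Both worths then lie in $[\log2,N/4]$, and $d_o+G\xi\le1$, so the instance is well defined. Moreover, $\Lambda_0d_0+\Lambda_1d_1=d_0+d_1$. Thus the special gate appears with probability $2\alpha4^{-k}(d_0+d_1)$, whether it is open or closed.

Set $\xi=\alpha4^{-k}(d_0+d_1)$. Each of $c_+$ and $c_-$ now appears with probability $\xi$. At every level, all observations other than $Y$ have exactly their null distribution.

*The payoff.* Let $\Gamma$ be the increase in $\mathbb E[f]$ caused by opening the special gate, given that the human enters the ladder. Switch her climbing probabilities from $1/2$ to $s_r$ one rung at a time. Rung $r<k$ is reached with probability at least $4^{1-r}$, and climbing there raises the mean of $f$ by at least $1/2$. Her choice on rung $k$ does not affect $f$. Therefore

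$$\Gamma\ge\sum_{r<k}4^{1-r}\,\frac{w_{r+1}}{18}\ge0.6(k-1)4^{-k}\ge\frac{k\,4^{-k}}4.$$

Set $\alpha=4\delta/\Gamma$, which is at most $1$ because $4^k\le\delta^{-1/2}$. Inside the window, the special gate is open only for $\omega=+$, so $p=1/2+\alpha\Gamma/2=1/2+2\delta$. Outside the window, $p=1/2$ by symmetry in $\omega$.

We also have $\xi\le384\delta/(kN)\le1/80$. The number of alternatives is thus

$$A=N(G-1)\ge\frac{kN^2}{1536\,\delta}.$$

*Information.* Let $\Delta=p(\varepsilon)-1/2$. Ordinary gates are independent of the ladder and of $\omega$, so given one in block $i$, the mean of $Y-1/2$ is $\Delta$. Given a special gate, it is $0$. The idle gate has probability at least $1/2$, so given it, the mean lies in $[0,2\Delta]$. The other observations carry no further information about $Y$.

The relative entropy of one null episode with respect to the alternative is therefore $0$ outside the window. Inside, it is at most $-\frac12\log(1-64\delta^2)\le64\delta^2$. Since the windows are disjoint, the chain rule bounds the average relative entropy of an $n$-episode run by $64n\delta^2/A$. By the inequalities of Pinsker and Jensen, the average success probability is at most

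$$1/A+\sqrt{32n\delta^2/A}.$$

This forces $n=\Omega(A/\delta^2)=\Omega(H^2\ell/\delta^3)$.

#### Second family: $n^*=\Omega(H^3/\delta^2)$

For $\delta<1/H$, this follows from the first bound, so assume $\delta\ge1/H$. Now let $G=\lfloor N/(200\delta)\rfloor$. Take disjoint *cells* $[l_{ij},r_{ij})$ with endpoints in $(0,1)$, for $i\le N$ and $j\le G$. Split each cell into $G$ windows.

In the null instance, block $i$ draws $J_i$ uniformly from $\{1,\dots,G\}$ and presents gates with gaps $l_{iJ_i}$, $r_{iJ_i}$ and $0$.

Consider the alternative with window $[c_+,c_-)$ in cell $(i,j)$. The human makes one choice between climbing and quitting in the prelude. Set $Y=\mathbf 1\{\text{climb}\}$ if $\omega=+$, and $Y=\mathbf 1\{\text{quit}\}$ otherwise. The blocks change only when $J_i=j$, in two ways.

1. The second gate has strength $N/2$.
2. If she passes the first gate, draws a positive sign at the second and stays there, then the third gate has gap $c_\omega$. Passing it earns the bonus $N/4$ if she climbed, and $0$ if she quit.

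Outside the window, her choice to climb is independent of $\omega$, so $p=1/2$. We compare the observations with the null in four cases.

- *$\varepsilon<l_{ij}$.* Given $J_i=j$, the first two gates are closed. The observations have exactly the null distribution.
- *$\varepsilon\ge r_{ij}$.* Given $J_i=j$, following the sign at the second gate has an advantage of at least $N/4$, so she follows it except with probability $e^{-N/4}$. Her two continuation values at the first gate differ by at most $e^{-N/4}$. Both facts hold whatever happened in the prelude. The total variation distance from the null is thus at most $2e^{-N/4}$.
- *$\varepsilon$ is in the cell but outside the window.* Given $J_i\ne j$, the observations have the null distribution. The distance is at most $1/G$.
- *$\varepsilon$ is in the window.* We bound the distance by $1$ and compute the payoff. If $\omega=-$, she climbs with probability $1/2$. If $\omega=+$ and $J_i=j$, the block has value at least $N/8$ after climbing and $\log4$ after quitting. For $\omega=+$, climbing therefore has an advantage of at least $(N/8-\log4)/G\ge N/(10G)\ge20\delta$. Hence $p\ge\frac12+\frac14\tanh(10\delta)\ge\frac12+2\delta$.

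For any fixed level, the distance averaged over the $NG^2$ alternatives is at most $2/(NG^2)+2e^{-N/4}$. Couple each alternative run with the null run, episode by episode. The average success probability is then at most

$$\frac{1+2n}{NG^2}+2ne^{-N/4}.$$

Since $\delta\ge1/H$, we have $NG^2\le H^5=O(e^{N/4})$. Success with probability $2/3$ therefore requires $n=\Omega(NG^2)=\Omega(H^3/\delta^2)$. ∎
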